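# Attracting saddle points of nonmonotone spectral projected gradient methods, with applications to minimization on Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

**MSC:** 65K05, 90C26, 90C30

**Keywords:** Nonmonotone algorithm; Spectral projected gradient; Saddle points; Stiefel manifolds; Procrustes problem

**Abstract.** We show that on a curved feasible set the nonmonotone spectral projected gradient method may converge to a nondegenerate saddle point from a random start. Assume that the memory is at least four, the initial spectral parameter is one, and the safeguards on this parameter are wide enough. We construct a quadratic and an ellipsoid in $\mathbb R^n$ for which the method, started at a uniformly distributed point, accepts every trial point and converges to such a saddle with probability $1-O(e^{-cn})$. On every Stiefel manifold of $m\times n$ matrices with $m>n\ge3$, convergence to a saddle occurs from an open set of starting points, for an open set of weighted orthogonal Procrustes problems. We also study the iteration without safeguards. Among connected closed smooth submanifolds of dimension at least two, spheres and affine subspaces are the only ones on which it is stable at all nondegenerate minimizers of strongly convex quadratics.

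## 1. Introduction

Many constrained problems have a feasible set onto which it is cheap to project. We consider

$$
\text{minimize } f(x)\quad\text{s.t. } x\in\Gamma, \tag{1}
$$

where $\Gamma\subset\mathbb R^n$ is closed and $f$ has gradient $g$. A standard approach is the spectral projected gradient iteration

$$
x^{k+1}\in P_\Gamma\Big(x^k-\frac{g(x^k)}{\sigma_k}\Big),\qquad
\sigma_{k+1}=\frac{\langle g(x^{k+1})-g(x^k),\,x^{k+1}-x^k\rangle}{\|x^{k+1}-x^k\|^2}. \tag{2}
$$

It uses the Barzilai–Borwein parameter [3] and is safeguarded by the nonmonotone test of [4]. Birgin, Martínez and Raydan [2] introduced it for convex sets. Francisco and Bazán [1] gave a framework for arbitrary closed sets and derived from it a method of this type for Stiefel manifolds. They proved that accumulation points are stationary, and in their Procrustes experiments the method came close to the global minimum. Later work strengthened the notion of stationarity attained on closed sets [5]. These results do not say which stationary points the method finds.

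Two bodies of work suggest that it finds the local minimizers. First, without constraints, (2) needs no safeguard on strongly convex quadratics [6] and converges near nondegenerate minimizers [7,8]; see [9,10] for recent results on its rate. Second, randomly started gradient methods avoid strict saddles. This is known for small fixed steps [11], for damped proximal methods at saddles on an active manifold [12], and for a stabilized Armijo rule [13]. The exceptions that we know for projected methods depend on changes of the active set. They are the cycle of Dai and Fletcher on a box [14], and an attracting saddle with zero Lagrange multiplier on a half-plane [15].

We show that curvature alone defeats both expectations. The first two results below concern the safeguarded method, with memory at least four, $\sigma_0=1$ and wide enough bounds on $\sigma_k$.

- On a suitable ellipsoid, with a quadratic objective, the method converges to a nondegenerate saddle from all but an exponentially small fraction of the feasible starting points (Theorem 1).
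- For $m>n\ge3$, the method of [1] converges to a nondegenerate saddle from an open set of starting points, for an open set of weighted Procrustes problems (Theorem 3). The parameter values used in [1] are covered. So random initialization and small random perturbations of the data do not give almost sure saddle avoidance.
- On every connected closed smooth submanifold of dimension at least two, other than a sphere or an affine subspace, the unsafeguarded iteration (2) is unstable at the nondegenerate global minimizer of some strongly convex quadratic (Theorem 2). Theorem 4 gives Procrustes examples.

The cause is the following. Near a stationary point a step multiplies the error by $(\sigma I+G)^{-1}(\sigma I-H)$, where $H$ is the curvature of $f$ and $G$ is contributed by $\Gamma$. If $G$ is a multiple of the identity, these matrices commute. Otherwise they need not, and a product of them may be nilpotent although each factor has an eigenvalue larger than one. That effect is classical for switched linear systems [16]. Our task is to make the spectral rule generate a suitable periodic sequence robustly, and to make the nonmonotone test accept it. We do so through the normalized recurrence, a tool from the unconstrained theory [9,10].

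Section 2 describes the algorithm and its linearization. Section 3 proves the general results, Section 4 treats Stiefel manifolds, and Section 5 contains final remarks.

**Notation.** The function $f$ is always quadratic. Norms and inner products are Euclidean (Frobenius for matrices). $P_\Gamma(y)$ is the set of points of $\Gamma$ nearest to $y$, $[e]$ is the line spanned by $e\ne0$, and $\oplus$ denotes a block diagonal sum. Submanifolds are $C^\infty$, embedded and without boundary, and "closed" means closed as a subset.

## 2. Preliminaries and model algorithm

**Algorithm 1.** Choose $x^0\in\Gamma$, $\mathcal M\in\mathbb N$, $\beta\in(0,\frac12]$, $\vartheta\in\{0,1\}$ and $0<\sigma_{\min}<\sigma_{\max}$. Put $\sigma_0=1$ and $k=0$.

*Step 1.* Compute $x^+\in P_\Gamma(x^k-g(x^k)/\sigma_k)$ and $s=x^+-x^k$. Stop if $s=0$.

*Step 2.* Let $f^k_{\max}=\max\{f(x^{k-j}):0\le j\le\min(k,\mathcal M)\}$. If

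$$
f(x^+)\le f^k_{\max}+\beta\Big(\langle g(x^k),s\rangle+\frac{\vartheta\sigma_k}{4}\|s\|^2\Big), \tag{3}
$$

put $x^{k+1}=x^+$. Otherwise obtain $x^{k+1}$ by backtracking.

*Step 3.* Compute $\sigma_{k+1}$ as in (2), truncate it to $[\sigma_{\min},\sigma_{\max}]$, increase $k$ and return to Step 1.

The case $\vartheta=0$ is the method of [2]. The case $\vartheta=1$ is [1, Algorithm 2] with exact subproblems and full memory, provided $\sigma_k/2$ does not exceed the Lipschitz bound $L_u$ used there. This holds in our examples, where every $\sigma_k$ is a Rayleigh quotient of $\nabla^2f$. The backtracking rule will never be invoked. A sequence generated by (2) alone, from any $\sigma_0>0$, is called *pure*.

Let $\sigma^+=\langle s,\nabla^2f\,s\rangle/\|s\|^2$. Since $f$ is quadratic, (3) is equivalent to

$$
(1-\beta)f(x^+)+\beta f(x^k)+\beta\Big(\frac{\sigma^+}{2}-\frac{\vartheta\sigma_k}{4}\Big)\|s\|^2\le f^k_{\max}. \tag{4}
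$$

We study a stationary point $x^*$ in one of two settings:

- $\Gamma=\mathcal N$ is a submanifold and $g(x^*)$ is normal to it;
- $\Gamma$ is a convex body with smooth boundary $\mathcal N\ni x^*$, and $-g(x^*)$ is a nonzero outer normal.

Let $\mathcal T$ be the tangent space of $\mathcal N$ at $x^*$, and let $\Pi$ be the orthogonal projector onto it. We use $e=\Pi(x-x^*)$ as a local coordinate on $\mathcal N$. Then $x=x^*+e+\frac12\mathrm{II}(e,e)+O(\|e\|^3)$, where $\mathrm{II}$ is the second fundamental form. Define symmetric operators on $\mathcal T$ by

$$
\langle e,He\rangle=\langle e,\nabla^2f\,e\rangle,\qquad
\langle e,Ge\rangle=\langle g(x^*),\mathrm{II}(e,e)\rangle,\qquad D=H+G.
$$

On $\mathcal N$ we have $f(x)=f(x^*)+\frac12\langle e,De\rangle+O(\|e\|^3)$.

**Definition 1.** The point $x^*$ is *nondegenerate* if $D$ is invertible, and a *saddle* if $D$ is indefinite. A number $\sigma$ is *regular* if, for some $\sigma'\in(0,\sigma)$,

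$$
\langle g(x^*),x-x^*\rangle+\frac{\sigma'}2\|x-x^*\|^2\ge0\quad\text{for all }x\in\Gamma. \tag{5}
$$

A regular $\sigma$ satisfies $\sigma I+G\succ0$. Whenever this inequality holds, put

$$
T_\sigma=(\sigma I+G)^{-1}(\sigma I-H).
$$

Also put $R(s)=\langle s,Hs\rangle/\|s\|^2$.

**Lemma 1.** *Let $x^*$ be nondegenerate and $x^+\in P_\Gamma(x-g(x)/\sigma)$. The following hold uniformly for $\sigma$ in a compact set of regular values.*

*(i) If $v=\sigma(x-x^*)-g(x)+g(x^*)$ is small, then $x^+\in\mathcal N$, $x^+-x^*=O(\|v\|)$ and $(\sigma I+G)e^+=\Pi v+O(\|v\|^2)$.*

*(ii) If $x\in\mathcal N\setminus\{x^*\}$ is close to $x^*$, then*

$$
e^+=T_\sigma e+O(\|e\|^2),\qquad \sigma^+=R(T_\sigma e-e)+O(\|e\|).
$$

**Proof.** The point $x^+$ minimizes

$$
\langle g(x^*),z-x^*\rangle+\frac\sigma2\|z-x^*\|^2-\langle v,z-x^*\rangle
$$

over $z\in\Gamma$. Comparing with $z=x^*$ and using (5) gives $\|x^+-x^*\|\le2\|v\|/(\sigma-\sigma')$. In the convex setting the point being projected lies outside $\Gamma$, so $x^+\in\mathcal N$. In the coordinate $e$, the first-order condition reads

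$$
(\sigma I+G)e^+-\Pi v=O(\|e^+\|^2+\|v\|\|e^+\|).
$$

This proves (i). In (ii) we have $v=O(\|e\|)$ and $\Pi v=(\sigma I-H)e+O(\|e\|^2)$, which gives the first formula. Hence $x^+-x=(T_\sigma-I)e+O(\|e\|^2)$. The second formula follows because $T_\sigma-I=-(\sigma I+G)^{-1}D$ is invertible. □

We call $(e,\sigma)\mapsto(T_\sigma e,R(T_\sigma e-e))$ the *model iteration* of the pair $(H,G)$. In terms of $r_k=De_k$ and $s_k=e_{k+1}-e_k$ it is

$$
(\sigma_kI+G)s_k=-r_k,\qquad r_{k+1}=(H-\sigma_kI)s_k,\qquad \sigma_{k+1}=R(s_k). \tag{6}
$$

By homogeneity it induces a smooth map $F$ on states $([e],\sigma)$, defined where $\sigma I+G\succ0$ and $T_\sigma e\ne0$. The vectors $e_k$ are unchanged by the *shift* $(H,G,\sigma)\mapsto(H+cI,G-cI,\sigma+c)$. They are also unchanged by a positive scaling of $(H,G,\sigma)$.

**Definition 2.** An *attracting cycle* with *multiplier* $\lambda\ne0$ is a model orbit $(\bar e_j,\bar\sigma_j)$ with $\bar e_{j+4}=\lambda\bar e_j\neq 0$ and $\bar\sigma_{j+4}=\bar\sigma_j$, such that the derivative of $F^4$ at $([\bar e_0],\bar\sigma_0)$ has spectral radius less than one.

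**Lemma 2.** *Let $x^*$ be nondegenerate, and let $(H,G)$ have an attracting cycle with $|\lambda|\ne1$ and all $\bar\sigma_j$ regular. Fix an index $i$ and a small $\delta>0$. There is an open neighborhood $\mathcal U$ of $([\bar e_i],\bar\sigma_i)$ such that, for all small $\rho>0$, every pure sequence with $([e_0],\sigma_0)\in\mathcal U$ and $0<\|e_0\|<\rho$ behaves as follows.*

*(i) If $|\lambda|>1$, some iterate is at distance at least $\rho$ from $x^*$.*

*(ii) If $|\lambda|<1$, then $x^k\to x^*$ R-linearly and $\|e_k\|=O(\|e_0\|)$. Call $j=(i+k)\bmod4$ the phase of $x^k$. For each $k$ there is $t\ne0$ with*

$$
\|e_{k+l}-t\bar e_{j+l}\|\le\delta|t|,\qquad|\sigma_{k+l}-\bar\sigma_{j+l}|\le\delta\qquad(0\le l\le5). \tag{7}
$$

*The same $\mathcal U$ and $\rho$ serve for a family of problems whose pairs are sufficiently close to $(H,G)$ and for which Lemma 1 holds with common constants.*

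**Proof.** The derivative of $F^4$ has the same spectrum at all points of the cycle. Thus, in a suitable chart and norm, $F^4$ maps the closure of each small ball $\mathcal U$ about $([\bar e_i],\bar\sigma_i)$ into a smaller concentric ball. Take $\mathcal U$ so small that model orbits starting in its closure satisfy (7) with $\delta/2$ for $0\le k\le3$.

By Lemma 1, the first eight true steps differ from the model steps by $O(\|e_0\|^2)$ in $e$ and by $O(\|e_0\|)$ in $\sigma$. So for small $\rho$ the true sequence satisfies (7) for $0\le k\le3$, and its state at $k=4$ lies in $\mathcal U$. The ratio $\|e_4\|/\|e_0\|$ is close to $|\lambda|$. Repeating this argument as long as $\|e_{4l}\|<\rho$ proves (i) and (ii). Only strict inequalities over finitely many steps and a compact set of states were used, which gives the last assertion. □

**Definition 3.** Let $J=[\lambda_{\min}(H),\lambda_{\max}(H)]$. The point $x^*$ is *stable* if, for every neighborhood of $x^*$, all pure sequences with $\sigma_0\in J$ and $x^0\in\mathcal N$ close enough to $x^*$ remain in that neighborhood and converge to $x^*$. It is *unstable* if there are $\sigma_0\in J$, a nonempty open cone in $\mathcal T$ and a neighborhood of $x^*$ that is left by every pure sequence whose $e_0$ is in the cone and small enough.

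## 3. Convergence analysis

On an affine subspace, the error along an eigenvector of negative curvature grows at every step, whatever positive values $\sigma_k$ are used. A saddle of a quadratic is then reached only from a set of measure zero. The situation on curved sets is different.

**Theorem 1.** *There are constants $\sigma_*,c_1,c_2>0$ with the following property. For every $n\ge5$ there are a solid ellipsoid $\Gamma\subset\mathbb R^n$, a quadratic $f$ and a nondegenerate saddle $x^*$ of (1), with $g(x^*)\ne0$, such that the following holds whenever*

$$
\mathcal M\ge4,\qquad\sigma_{\min}\le\sigma_*,\qquad\sigma_{\max}\ge\tfrac54.
$$

*If $x^0$ is uniformly distributed in $\Gamma$, then with probability at least $1-c_1e^{-c_2n}$ Algorithm 1 accepts every trial point and converges R-linearly to $x^*$. This is true for both values of $\vartheta$ and all $\beta\in(0,\frac12]$.*

**Theorem 2.** *Let $\Gamma$ be a connected closed submanifold of dimension at least two.*

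*(a) If $\Gamma$ is an affine subspace or a round sphere, every nondegenerate local minimizer of a strongly convex quadratic on $\Gamma$ is stable.*

*(b) Otherwise there is a strongly convex quadratic whose unique global minimizer on $\Gamma$ is nondegenerate and unstable, with $\sigma_0=\lambda_{\max}(H)$.*

*The conclusion of (b) also holds for a convex body with smooth boundary if, at some boundary point, the largest principal curvature exceeds $3+2\sqrt2$ times the smallest.*

We prepare the proofs with five lemmas. The first produces a cycle.

**Lemma 3.** *Let $N\succ0$ have order $d\ge2$, and suppose that $(1,0)\in\mathbb R\times\mathbb R^{d-1}$ is not an eigenvector of $N$. Put*

$$
(p,q)=N^{-1}(1,0),\qquad\theta=\frac{\|q\|^2}{p^2+\|q\|^2},\qquad\lambda_0=1-N_{11}p.
$$

*For small $\varepsilon>0$ the pair $H=\operatorname{diag}(0,1,\dots,1)$, $G=\varepsilon N$ has an attracting cycle. As $\varepsilon\to0$,*

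$$
\lambda\to\lambda_0,\quad 0\le\bar\sigma_0=O(\varepsilon^2),\quad\bar\sigma_1\to\theta,\quad1-\bar\sigma_2=O(\varepsilon^2),\quad0<1-\bar\sigma_3=O(\varepsilon^2).
$$

*The cycle can be normalized so that $\bar e_0\to(1/N_{11},0)$ and its four steps $\bar e_{j+1}-\bar e_j$ tend to*

$$
-(p,q),\qquad(0,q/\theta),\qquad(0,q-q/\theta),\qquad0.
$$

*The $F$-orbit of the state given by $r=(1,0)$, $\sigma=1$ converges to the cycle.*

**Proof.** We have $p>0$ and $q\ne0$, so $0<\theta<1$. The strict Cauchy–Schwarz inequality gives $N_{12}q=\lambda_0<0$, where $N_{ij}$ denote the blocks of $N$.

Start (6) from $r_0=(1,\alpha)$ and $\sigma_0=\varepsilon\tau$. Below, "analytic" means analytic in $(\varepsilon,\alpha,\tau)$ near the origin. With $(\hat p,\hat q)=(\tau I+N)^{-1}(1,\alpha)$,

$$
s_0=-\frac{(\hat p,\hat q)}{\varepsilon},\qquad
r_1=\Big(\tau\hat p,\,-\frac{(1-\varepsilon\tau)\hat q}{\varepsilon}\Big),\qquad
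\sigma_1=\frac{\|\hat q\|^2}{\hat p^2+\|\hat q\|^2}.
$$

For $j=1,2$ write $s_j=(a_j,b_j/\varepsilon)$. Then $\sigma_{j+1}=\|b_j\|^2/(\|b_j\|^2+\varepsilon^2a_j^2)$, and (6) becomes

$$
\begin{aligned}
(\sigma_1+\varepsilon N_{11})a_1+N_{12}b_1&=-\tau\hat p,&
\varepsilon^2N_{21}a_1+(\sigma_1I+\varepsilon N_{22})b_1&=(1-\varepsilon\tau)\hat q,\\
(\sigma_2+\varepsilon N_{11})a_2+N_{12}b_2&=\sigma_1a_1,&
\varepsilon^2N_{21}a_2+(\sigma_2I+\varepsilon N_{22})b_2&=-(1-\sigma_1)b_1.
\end{aligned} \tag{8}
$$

Solve these two systems in turn. At $\varepsilon=0$ they are triangular and nonsingular, and they give

$$
b_1=\hat q/\sigma_1,\qquad b_2=\hat q-\hat q/\sigma_1,\qquad a_2=-\tau\hat p-N_{12}\hat q.
$$

All three are nonzero near the origin. Hence $a_j$, $b_j$ and $(1-\sigma_{j+1})/\varepsilon^2$ are analytic for $j=1,2$, and $\sigma_3<1$ when $\varepsilon\ne0$.

It follows that $r_3=(-\sigma_2a_2,(1-\sigma_2)b_2/\varepsilon)$ is analytic and that its second block vanishes at $\varepsilon=0$. So $s_3=(a_3,\varepsilon b_3)$ with $a_3,b_3$ analytic, and $a_3=a_2$ at $\varepsilon=0$. Finally,

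$$
r_4=\big(-\sigma_3a_3,\ \varepsilon(1-\sigma_3)b_3\big),\qquad
\sigma_4=\frac{\varepsilon^2\|b_3\|^2}{a_3^2+\varepsilon^2\|b_3\|^2}.
$$

In the coordinates $(\alpha,\tau)$, therefore, $F^4$ equals $\varepsilon$ times an analytic map. For small $\varepsilon$ it is a contraction of a fixed ball about the origin, and its fixed point is $O(\varepsilon)$. This gives the cycle, with $\lambda=-\sigma_3a_3\to\lambda_0$. The remaining limits follow with the normalization $\bar e_j=\varepsilon D^{-1}r_j$.

From $r=(1,0)$ and $\sigma=1$ the step is $(-1,0)+O(\varepsilon)$. It leads to $\alpha=0$ and $\tau=O(\varepsilon)$, a point of that ball. □

Given a cycle and a second pair $(H',G')$ with all $\bar\sigma_jI+G'\succ0$, define the *monodromy* of the second pair as

$$
M'=T'_{\bar\sigma_3}T'_{\bar\sigma_2}T'_{\bar\sigma_1}T'_{\bar\sigma_0}.
$$

**Lemma 4.** *Let $(H,G)$ have an attracting cycle. If $H'+G'$ is invertible and $M'$ has spectral radius less than $|\lambda|$, then $((\bar e_j,0),\bar\sigma_j)$ is an attracting cycle of $(H\oplus H',G\oplus G')$.*

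**Proof.** Normalize $(e,e')$ by a linear functional of $e$ that equals one at $\bar e_0$. The map $F^4$ commutes with $e'\mapsto-e'$, so its derivative at the cycle is block diagonal. One block is the original derivative and the other is $M'/\lambda$. □

The *basic pair* is that of Lemma 3 with

$$
N=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad p=\tfrac43,\quad q=-\tfrac23,\quad\theta=\tfrac15,\quad\lambda_0=-\tfrac13. \tag{9}
$$

We now attach to it a block with negative curvature.

**Lemma 5.** *Let $G'=\varepsilon\oplus(I+O(\varepsilon))$ be symmetric of order at least two, and fix a unit vector $w$ in the second summand. For small $\varepsilon$ there is a unit vector $u=(u_1,u_2w)$ such that the pair*

$$
H'=\bar\sigma_3I-3uu^T,\qquad G'
$$

*has nilpotent monodromy along the cycle of the basic pair. Moreover, $H'+G'$ is invertible with exactly one negative eigenvalue.*

**Proof.** Let $u_1\in[\frac15,\frac12]$ and $u_2=(1-u_1^2)^{1/2}$. Since $T'_{\bar\sigma_3}=3(\bar\sigma_3I+G')^{-1}uu^T$, the monodromy has rank at most one, and

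$$
\operatorname{Tr}M'=3\,u^TT'_{\bar\sigma_2}T'_{\bar\sigma_1}T'_{\bar\sigma_0}(\bar\sigma_3I+G')^{-1}u.
$$

Put $\chi=u_1^2+u_2^2/2>\frac12$. As $\varepsilon\to0$, we have $(\bar\sigma_3I+G')^{-1}u\to(u_1,u_2w/2)$. Using the limits in Lemma 3 we obtain

$$
\begin{aligned}
\varepsilon T'_{\bar\sigma_0}(\bar\sigma_3I+G')^{-1}u&\to u_1(3\chi-1)\,(1,0),\\
T'_{\bar\sigma_1}(1,0)&\to\big(15u_1^2-4,\ \tfrac52u_1u_2w\big),\\
u^TT'_{\bar\sigma_2}&\to3\chi\,u^T.
\end{aligned}
$$

The matrices $T'_{\bar\sigma_1}$ and $T'_{\bar\sigma_2}$ remain bounded. Consequently

$$
\varepsilon\operatorname{Tr}M'\to\tfrac92\,\chi(3\chi-1)\,u_1^2\,(25u_1^2-3).
$$

The limit is negative at $u_1=\frac15$ and positive at $u_1=\frac12$. For each small $\varepsilon$ the trace therefore vanishes at some intermediate $u_1$, and then $M'$ is nilpotent.

Up to $O(\varepsilon)$, the matrix $H'+G'$ equals $(1\oplus2I)-3uu^T$. This is a rank-one modification of a positive definite matrix, and it multiplies the determinant by $1-3\chi<-\frac12$. The last assertion follows. □

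**Lemma 6.** *Suppose that the pair at $x^*$ is obtained from the basic pair by Lemma 4, a shift $c\in[0,4]$ and a scaling, and that the $\bar\sigma_j$ are regular. Take $\varepsilon$ small, and then $\delta$ and $\rho$ small. Let $x^l$ be an iterate of phase 2 in a sequence as in Lemma 2(ii). If $\mathcal M\ge4$, then (3) holds for $k=l+1,\dots,l+4$, for both values of $\vartheta$ and all $\beta\le\frac12$.*

**Proof.** Scaling does not affect the test, so we omit it, and we take $f(x^*)=0$. As $\varepsilon\to0$, the restriction of $D$ to the basic plane tends to $\operatorname{diag}(0,1)$. By Lemma 3 and (9), the vectors $\bar e_2,\dots,\bar e_7$ tend to

$$
(-\tfrac13,-\tfrac83),\quad(-\tfrac13,0),\quad(-\tfrac13,0),\quad(\tfrac19,-\tfrac29),\quad(\tfrac19,\tfrac89),\quad(\tfrac19,0).
$$

Apply (7) at $x^l$. The following estimates hold up to errors that are arbitrarily small multiples of $t^2$. First, $2f(x^l)=\frac{576}{81}t^2$. Next, $2f\le\frac{64}{81}t^2$ at the following five iterates. For the four steps in question, $\|s\|^2\le\frac{100}{81}t^2$, and the cycle values of $\sigma$ are at most $5$. So twice the left side of (4) is at most

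$$
\Big(\frac{64}{81}+\frac52\cdot\frac{100}{81}\Big)t^2=\frac{314}{81}t^2.
$$

Since $f^k_{\max}\ge f(x^l)$, the test holds with a fixed relative margin. □

The last lemma adapts the perturbation argument of [7,8]. It uses Raydan's theorem [6]: on an unconstrained strongly convex quadratic, iteration (2) reaches the minimizer or converges to it, from any $x^0$ and any $\sigma_0>0$.

**Lemma 7.** *If $D\succ0$, $G=\gamma I$ and all numbers in $J$ are regular, then $x^*$ is stable.*

**Proof.** After a shift, the model iteration is (2) for the unconstrained quadratic $\frac12\langle e,De\rangle$. So for each unit $e_0$ and each $\sigma_0\in J$ there is a first $j$ with $\|e_j\|<\frac12$. The orbit up to that index depends continuously on $(e_0,\sigma_0)$.

By compactness and Lemma 1, there are an integer $\ell$ and a compact neighborhood $J'$ of $J$, consisting of regular values, with the following property. Every pure sequence with small $e_0$ and $\sigma_0\in J'$ has $\|e_j\|\le\frac34\|e_0\|$ for some $j\le\ell$. Lemma 1 also shows that a step multiplies $\|e\|$ by at most a constant, and that $\sigma_k$ stays in $J'$ while the errors are small. Repeating the argument proves stability. □

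**Proof of Theorem 1.** Attach to the basic pair the block of Lemma 5 with $G'=\operatorname{diag}(\varepsilon,1)$. Shift by $c=\varepsilon/4$, and scale so that $\bar\sigma_3=1$. Fix a small $\varepsilon$ and call the resulting pair on $\mathbb R^4$ again $(H,G)$.

Then $G\succ0$, and $H+G$ is invertible and indefinite. By Lemma 4 there is an attracting cycle with $|\lambda|<1$ and $0<\bar\sigma_j<\frac54$. Put $\sigma_*=\frac12\min_j\bar\sigma_j$. By Lemma 3, $\bar\sigma_3$ is not an eigenvalue of $H$ on the basic plane. Hence there is a vector $y_*$ in that plane with $T_1y_*=\bar e_3$.

*The problem.* Write $x=(y,z,w)\in\mathbb R^4\times\mathbb R\times\mathbb R^{n-5}$. For a small $t>0$ define

$$
\begin{aligned}
Q(y,z)&=\langle y+tzy_*,\,G(y+tzy_*)\rangle+(z+1)^2,\\
\Gamma&=\{x:\ Q(y,z)+\|w\|^2\le1\},\\
f(x)&=\tfrac12\langle y,Hy\rangle-z+\tfrac12(z^2+\|w\|^2).
\end{aligned}
$$

Near $x^*=0$ the boundary is $z=-\frac12(\langle y,Gy\rangle+\|w\|^2)$ up to third-order terms, and $-g(0)=(0,1,0)$ is the outer normal. The pair at $x^*$ is thus $(H\oplus I,G\oplus I)$, so $x^*$ is a nondegenerate saddle. Every $\sigma>0$ is regular because $\Gamma$ is convex.

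*The first step.* Since $\sigma_0=1$, the first point to be projected is $((I-H)y^0,1,0)$. By symmetry $w^k=0$ for all $k\ge1$. From then on the iteration takes place in a five-dimensional section that does not depend on $n$. These sections vary smoothly with $t\in[0,1]$ and have the same pair $(H,G)$. Lemmas 1, 2 and 6 therefore apply with constants independent of $t$ and $n$.

Consider the event

$$
E=\{\|y^0-ty_*\|\le t^2,\ |z^0+1|\le\tfrac12\}.
$$

On $E$, Lemma 1(i) with $v=((I-H)y^0,0,0)$ gives $e_1=t\bar e_3+O(t^2)$. The $y$-component of $s=x^1-x^0$ is $O(t)$, while $\|s\|\ge\frac12-O(t^2)$. Hence $\sigma_1=1+O(t^2)$. For small $t$, Lemma 2(ii) applies from $x^1$, which has phase 3. The pure sequence converges R-linearly to $x^*$, and for small $\delta$ all $\sigma_k$ lie in $(\sigma_*,\frac54)$.

*Acceptance.* On $E$ we have

$$
f(x^0)\ge\tfrac12+\tfrac12\|s\|^2-O(t^2),\qquad f(x^1)=O(t^2).
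$$

As $\beta\le1-\beta$, (4) holds for $k=0$. For $1\le k\le4$ its left side is $O(t^2)$, and its right side is at least $f(x^0)$. The iterates $x^4,x^8,\dots$ have phase 2, so Lemma 6 covers all $k\ge5$. Thus Algorithm 1 generates the pure sequence. Fix such a $t$.

*The probability of $E$.* The density of $(y^0,z^0)$ is proportional to $(1-Q)^{(n-5)/2}$ on $\{Q\le1\}$. The quadratic $Q$ is positive definite and centered at $(ty_*,-1)$. So $E\supset\{Q<a\}$ for some $a\in(0,1)$ independent of $n$. Comparison with the region $\{Q<a/2\}$ gives

$$
\Pr(E^c)\le\Big(\frac2a\Big)^{5/2}\Big(\frac{1-a}{1-a/2}\Big)^{(n-5)/2}. \qquad\square
$$

**Proof of Theorem 2.** (a) On a sphere or an affine subspace there is a number $\gamma$ with $\langle g(x^*),x-x^*\rangle=\frac\gamma2\|x-x^*\|^2$ for all $x\in\Gamma$. Thus $G=\gamma I$. Since $H\succ0$ and $H+\gamma I\succ0$, all numbers in $J$ are regular, and Lemma 7 applies.

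(b) A connected submanifold of dimension at least two whose shape operators are all multiples of the identity is an open part of an affine subspace or of a sphere [17]. If it is closed, it is the whole of it. Hence there are $x^*\in\Gamma$ and a normal vector $\nu$ such that the operator $G_\nu$ of the form $\langle\nu,\mathrm{II}\rangle$ is not scalar. Changing the sign of $\nu$ if necessary, assume that $\gamma=\lambda_{\min}(G_\nu)<0$. Put

$$
\varphi_\mu(x)=\langle\nu,x-x^*\rangle+\frac\mu2\|x-x^*\|^2,\qquad
\mu^*=\inf\{\mu>0:\varphi_\mu\ge0\text{ on }\Gamma\}.
$$

The number $\mu^*$ is finite because $\langle\nu,x-x^*\rangle=O(\|x-x^*\|^2)$ on $\Gamma$.

Choose $\mu>-\gamma$, with $\mu\ne\mu^*$, so close to $-\gamma$ that $N=\mu I+G_\nu\succ0$ has condition number $\kappa>3+2\sqrt2$. Take as first basis vector of $\mathcal T$ the normalized sum $v$ of unit eigenvectors for the extreme eigenvalues of $N$. Then

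$$
\lambda_0=1-\frac{(1+\kappa)^2}{4\kappa}<-1.
$$

Define the strongly convex quadratic

$$
f(x)=\varepsilon\varphi_\mu(x)+\tfrac12\operatorname{dist}(x,\,x^*+\mathbb Rv)^2.
$$

Its pair at $x^*$ is that of Lemma 3, shifted by $\varepsilon\mu$. The regular values are those greater than $\varepsilon\mu^*$.

Since $N\succ0$, we have $\varphi_\mu>0$ on a punctured neighborhood of $x^*$ in $\Gamma$. The set $\{\varphi_\mu\le0\}$ is a ball that meets the line $x^*+\mathbb Rv$ only at $x^*$. So the other points of $\Gamma$ in this ball stay a positive distance from the line. For small $\varepsilon$, therefore, $x^*$ is the unique global minimizer.

Start with the regular value $\sigma_0=\lambda_{\max}(H)=1+\varepsilon\mu$, and with a small $e_0$ in a narrow open cone about $D^{-1}v$. There are two cases.

If $\mu>\mu^*$, all numbers in $J$ are regular. By the last assertion of Lemma 3 and finitely many applications of Lemma 1, the state enters the neighborhood $\mathcal U$ of Lemma 2. Part (i) of that lemma gives instability.

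If $\mu<\mu^*$, the model value of $\sigma_1$ at the center of the cone is $\varepsilon\mu+O(\varepsilon^2)$. The true $\sigma_1$ thus lies in a compact subset of $(0,\varepsilon\mu^*)$. For $\sigma$ in that set, $x^*\notin P_\Gamma(x^*-g(x^*)/\sigma)$. The graph of $P_\Gamma$ is closed, so $x^2$ lies outside a fixed neighborhood of $x^*$.

For a convex body, take $\nu$ to be the inner unit normal at the given point. The eigenvalues of $G_\nu$ are the principal curvatures, and $\mu^*=0$. A small $\mu>0$ gives $\kappa>3+2\sqrt2$, and the first case applies. □

## 4. Application: minimization on Stiefel manifolds

We turn to the weighted orthogonal Procrustes problem studied in [1]:

$$
\text{minimize } f(X)=\|AXC-B\|^2\quad\text{s.t. }X^TX=I,\ X\in\mathbb R^{m\times n}, \tag{10}
$$

where $m>n$. We take $A$ and $C$ square and invertible.

### 4.1. The linearized iteration

Let $U\succ0$ have order $m$, let $V\succ0$ and $S=S^T$ have order $n$, and put $X_*=[I_n\ 0]^T$. Set $A=(U/2)^{1/2}$ and $C=V^{1/2}$, and choose $B$ so that $\nabla f(X_*)=-X_*S$. The Hessian of $f$ is $Z\mapsto UZV$. For feasible $X$,

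$$
\langle\nabla f(X_*),X-X_*\rangle=\tfrac12\operatorname{Tr}\big((X-X_*)S(X-X_*)^T\big). \tag{11}
$$

Hence $\langle Z,GZ\rangle=\operatorname{Tr}(ZSZ^T)$, and $\sigma>0$ is regular whenever $\sigma I+S\succ0$.

A tangent vector at $X_*$ consists of a skew-symmetric $n\times n$ block $\Omega$ and $m-n$ free rows. Take $U=U_0\oplus\operatorname{diag}(h_1,\dots,h_{m-n})$. The pair $(H,G)$ then splits into a direct sum. The $i$th free row carries the pair $(h_iV,S)$, and the skew block carries the quadratic forms

$$
\langle\Omega,U_0\Omega V\rangle\qquad\text{and}\qquad\operatorname{Tr}(\Omega S\Omega^T).
$$

*Adding columns.* An example with $n_0$ columns extends to $n>n_0$ columns. Append positive multiples of the identity to $U_0$ and $V$, and append $\Lambda I$ to $S$. The tangent vectors whose new columns vanish carry the old pair. Their orthogonal complement is invariant, and on it the new columns account for at least half of $\|Z\|^2$. There $G\succeq(\Lambda/2-O(1))I$, while $H$ does not depend on $\Lambda$. For large $\Lambda$ this block has $H+G\succ0$ and arbitrarily small monodromy, so Lemma 4 applies.

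To add rows we use the following lemma.

**Lemma 8.** *Take $d=2$ in Lemma 3, and let $0<\eta<\lambda_{\min}(N)$. The pair*

$$
H'=\operatorname{diag}(-\eta\varepsilon,\,1+O(\varepsilon)),\qquad G'=\varepsilon N
$$

*has $H'+G'\succ0$ for small $\varepsilon$. The eigenvalues of its monodromy tend to $\lambda_0+\eta p$ and $0$.*

**Proof.** We have $H'+G'\succeq\varepsilon(N-\eta I)\succ0$. The monodromy is therefore similar to the map $r_0\mapsto r_4$ given by (6) with the parameters fixed at $\bar\sigma_j$. For a fixed $r_0$ put $(\hat p,\hat q)=N^{-1}r_0$. Then

$$
r_1=\big(\eta\hat p+O(\varepsilon),\ -(\hat q+O(\varepsilon))/\varepsilon\big).
$$

The next two linear systems have the same limits as (8), with $\tau\hat p$ replaced by $\eta\hat p$. Thus $r_3=(\eta\hat p+N_{12}\hat q+o(1),\,O(1))$, and

$$
r_4=\big(\eta\hat p+N_{12}\hat q+o(1),\ O(\varepsilon)\big).
$$

The limiting matrix is triangular, with diagonal entries $\eta p+N_{12}q=\lambda_0+\eta p$ and $0$. □

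### 4.2. Convergence to saddle points

**Theorem 3.** *For every $m>n\ge3$ there is a nonempty open set of data $(A,B,C)$, with $\operatorname{cond}(A)<3$ and $\operatorname{cond}(C)<1.2$, for which (10) has a nondegenerate saddle with the following property. There is a nonempty open set of feasible starting points from which Algorithm 1, with*

$$
\vartheta=1,\qquad\mathcal M\ge4,\qquad\beta\in(0,\tfrac12],\qquad\sigma_{\min}\le\tfrac34,\qquad\sigma_{\max}\ge\tfrac54,
$$

*accepts every trial point and converges R-linearly to that saddle.*

**Proof.** First let $n=3$. Use the cycle of the basic pair (9), and put

$$
V=\operatorname{diag}(4,\,5,\,4+\bar\sigma_3),\qquad S=(\varepsilon N\oplus2)-4I,\qquad h_1=1,\qquad h_i=1-\frac{\varepsilon}{16}\quad(i\ge2).
$$

We describe the pair on each block after undoing the shift $c=4$.

*The free rows.* The first row carries the basic pair together with the scalar pair $(\bar\sigma_3,2)$, whose monodromy is zero. Let $\xi$ be a unit vector in this scalar block. Every other row carries the pair of Lemma 8 with $\eta=\frac14$, together with a scalar pair $(\bar\sigma_3+O(\varepsilon),2)$. Since $\lambda_0+\eta p=0$, the spectral radii of their monodromies tend to zero.

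*The skew block.* Write $\Omega x=\omega\times x$, so that $\|\Omega\|^2=2\|\omega\|^2$. Let $V=\operatorname{diag}(v_1,v_2,v_3)$. Expanding the two quadratic forms gives, for $\{i,j,k\}=\{1,2,3\}$,

$$
(H_\Omega)_{ii}=\frac{v_j(U_0)_{kk}+v_k(U_0)_{jj}}2,\qquad
(H_\Omega)_{ij}=-\frac{v_k(U_0)_{ij}}2,\qquad
G_\Omega=\frac{(\operatorname{Tr}S)I-S}2. \tag{12}
$$

Therefore

$$
G_\Omega+4I=\big(I_2+\varepsilon(I_2-N/2)\big)\oplus\varepsilon.
$$

Apply Lemma 5 to this matrix, with the third coordinate as the distinguished one and $w$ along the second. We obtain a unit vector $u$ whose first coordinate is zero. The linear map $U_0\mapsto H_\Omega$ in (12) is invertible, since its diagonal part has determinant $v_1v_2v_3/4$. Choose $U_0$ so that

$$
H_\Omega=(4+\bar\sigma_3)I-3uu^T.
$$

We must check that $U_0\succ0$. In the limit $\varepsilon\to0$ we have $V=\operatorname{diag}(4,5,5)$, which is invariant under rotations about the first axis. So we may compute with $u=(0,1,0)$ and $H_\Omega=\operatorname{diag}(5,2,5)$. The solution of (12) is then

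$$
U_0=\operatorname{diag}(\tfrac35,\tfrac74,\tfrac14).
$$

Thus $U_0\succ0$ for small $\varepsilon$. Also $\operatorname{cond}(A)\to\sqrt7$ and $\operatorname{cond}(C)\to\sqrt{5/4}$.

For $n>3$, add columns as in Section 4.1, appending $I$ to $U_0$ and $5I$ to $V$. By Lemmas 4 and 5, $X_*$ is a nondegenerate saddle with an attracting cycle and $|\lambda|<1$. The cycle values are regular by (11). Divide $f$ by $4+\bar\sigma_3$. After this shift and scaling, $\bar\sigma_3=1$ and all $\bar\sigma_j$ lie in $(\frac34,\frac54)$.

*The starting points.* Fix $\varepsilon$, and take $\mathcal U$ from Lemma 2 with $i=3$ and with $\delta,\rho$ small enough for Lemma 6. As before, choose $y_*$ in the basic plane with $T_1y_*=\bar e_3$. Since $H\xi=\xi$, the model step from $e_0=\xi+ty_*$ and $\sigma_0=1$ gives

$$
e_1=t\bar e_3,\qquad\sigma_1=1+O(t^2).
$$

For small $t>0$ this state lies in $\mathcal U$. By continuity and Lemma 1, the true state after one step lies in $\mathcal U$ for all small $e_0$ in an open cone about $\xi+ty_*$. On that cone $\|e_1\|=O(t\|e_0\|)$. By Lemma 2 the pure sequence converges R-linearly to $X_*$, with all $\sigma_k\in(\frac34,\frac54)$.

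*Acceptance.* Subtract $f(X_*)$ from $f$ and divide (4) by $\|e_0\|^2$. Up to arbitrarily small errors, $f(X^0)$ becomes $\frac12\langle\xi,D\xi\rangle\approx\frac3{10}$, $f(X^1)$ becomes $0$, and $\|s\|^2$ becomes $1$. For $k=0$ the test reduces to

$$
\frac\beta4\le\frac3{10}(1-\beta),
$$

which holds with a margin of at least $\frac1{40}$. For $1\le k\le4$ the left side of (4) is $O(t^2)$, while $f^k_{\max}\ge f(X^0)$. Lemma 6 covers $k\ge5$.

*Perturbation of the data.* By the implicit function theorem, the nondegenerate stationary point varies smoothly with $(A,B,C)$, and it remains a saddle. Identify nearby tangent spaces by rotations close to the identity. Then $S$, $H$ and $G$ vary continuously, and the cycle values remain regular by (11). So Lemma 1 holds with common constants, and the last assertion of Lemma 2 applies. Entry into $\mathcal U$ and all the tests were verified with strict margins, so they persist as well. □

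The experiments of [1] use $\mathcal M=10$, $\beta=10^{-4}$, $\sigma_{\min}=10^{-10}$ and $\sigma_{\max}=L_u\ge\|\nabla^2f\|_2$. In our examples $\|\nabla^2f\|_2$ is close to $\frac74$, so Theorem 3 covers these values.

### 4.3. Behavior at global minimizers

All test problems in [1] have zero residual. Near their solutions the curvature term $G$ plays no role, and this makes a difference.

**Theorem 4.** *Let $m>n\ge2$, and let $A$ and $C$ be invertible.*

*(a) A feasible $X_*$ with $AX_*C=B$ is stable.*

*(b) There are instances of (10), with $\operatorname{cond}(A)$ and $\operatorname{cond}(C)$ arbitrarily close to one, whose unique global minimizer is nondegenerate and unstable.*

**Proof.** (a) Here $\nabla f(X_*)=0$. Hence $G=0$, every $\sigma>0$ is regular, and $H\succ0$. Apply Lemma 7.

(b) Use Lemma 3 with

$$
N=\begin{pmatrix}1&3/4\\3/4&1\end{pmatrix},\qquad p=\tfrac{16}7,\qquad\lambda_0=-\tfrac97.
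$$

Fix $c\ge1$. For $n=2$ put

$$
V=\operatorname{diag}(c,c+1),\quad S=\varepsilon N-cI,\quad U_0=\frac{c+\bar\sigma_3}{c+1/2}\,I,\quad h_1=1,\quad h_i=1-\frac{\varepsilon}{8c}\quad(i\ge2).
$$

After undoing the shift $c$, the first free row carries the pair of Lemma 3. The skew block carries the scalar pair $(\bar\sigma_3,\varepsilon)$, whose monodromy is zero. The other rows are covered by Lemma 8 with $\eta=\frac18$, and the spectral radii of their monodromies tend to $1<\frac97$. For $n>2$, add columns, keeping $U_0$ scalar and appending $(c+1)I$ to $V$.

By Lemma 4 there is an attracting cycle with $|\lambda|>1$, and its values are regular by (11). Lemma 2(i) gives instability.

The Hessian of $f$ is at least $(c-\varepsilon/8)I$, and $S\succeq(\varepsilon/4-c)I$. By (11),

$$
f(X)-f(X_*)\ge\frac{\varepsilon}{16}\|X-X_*\|^2
$$

for every feasible $X$. So $X_*$ is the unique global minimizer and is nondegenerate. Both condition numbers tend to one as $c\to\infty$. □

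## 5. Conclusions

The convergence theorems of [1,2] guarantee stationarity. Theorems 1 and 3 show that, with memory at least four and wide enough safeguards, this cannot be strengthened to almost sure second-order stationarity. This remains so for quadratic objectives, smooth constraints and nondegenerate limit points. Theorem 2 identifies the manifolds on which the local stability of the Barzilai–Borwein method survives projection.

Francisco and Bazán point out that their spectral parameter uses Euclidean gradients, whereas that of Wen and Yin [18] uses tangent ones. The distinction is significant. If $g$ is replaced by its tangential part in both formulas of (2), the model iteration becomes that of the pair $(D,0)$. Its matrices commute, and the constructions above are impossible. We have not proved that this variant avoids saddles almost surely.

Our examples are asymptotic. The Hessian $D$ along the feasible set is ill-conditioned in them, even when $A$ and $C$ are not, and we have not estimated $\sigma_*$, $c_1$, $c_2$ or the size of the open sets. Memory below four and the Procrustes case $C=I$ are not settled here.
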